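# Gap-Free Clustering Against a Monotone Adversary: A Sharp Threshold for SDP

Claude

*Autonomous unpublished manuscript*

## Abstract

Zurek and Chen showed that a trace-regularized semidefinite program (SDP) recovers the large clusters of a Stochastic Block Model (SBM), whatever the sizes of the other clusters. Their guarantee survives a monotone adversary, provided that no edge is added inside a small cluster. We determine when this proviso can be dropped. For fixed edge probabilities the answer changes across an explicit algebraic curve. Under symmetric noise, the transition is at flip probability $1/3$.

On one side of the curve, the SDP exactly recovers every cluster of size at least $C\sqrt n$ against every monotone adversary. On the other side, one adversary prevents exact recovery of a cluster of linear size for all values of the regularization parameter $\lambda$ at once. Thresholding the solution repairs this only partly: for $\lambda\ge\sqrt n$, it succeeds precisely for clusters of size $\gtrsim\sqrt{n\lambda}\ge n^{3/4}$. The curve comes from an exactly solvable extremal problem about the Perron vectors of symmetric matrices with bounded positive entries.

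## 1 Introduction

A standard argument for convex relaxations in graph clustering is their robustness. A monotone adversary may add edges inside clusters and delete edges between them. Such changes can mislead spectral and counting methods. An SDP whose solution is the true partition, however, keeps that solution (Feige and Kilian, 2001).

This argument needs every cluster to be recovered. When some clusters are too small to recover, the SDP solution is not the true partition, and edges added inside the small clusters can move it. For this reason Zurek and Chen (2023), who gave the first SDP guarantee with no assumption on the small clusters, forbid such additions.

We ask whether this restriction reflects their proof or the SDP itself. The answer depends on the edge probabilities, and we locate the transition exactly.

## 2 Problem Setup and Prior Art

The nodes $[n]$ are partitioned into clusters $V_1,\dots,V_K$ of sizes $s_1,\dots,s_K$. Let $Y^*_{ij}=1$ if $i,j$ share a cluster, and $Y^*_{ij}=0$ otherwise. The SBM generates a symmetric matrix $A'\in\{0,1\}^{n\times n}$ with independent entries for $i\le j$. Their mean is $p$ if $Y^*_{ij}=1$ and $q$ otherwise.

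A *monotone adversary* sees $A'$ and the partition. It outputs any symmetric $A\in\{0,1\}^{n\times n}$ such that
$$A_{ij}\ge A'_{ij}\ \text{ if } Y^*_{ij}=1,\qquad A_{ij}\le A'_{ij}\ \text{ if } Y^*_{ij}=0 .$$

Let $J$ be the all-ones matrix and $M=A-\theta J$. The *recovery SDP* is
$$\max_Y\ F(Y):=\langle M-\lambda I,\,Y\rangle\qquad\text{s.t.}\quad Y\succeq0,\quad 0\le Y_{ij}\le1\ \ \forall i,j. \tag{1}$$
Its parameters are $\lambda\ge0$ and $\theta\in(q,p)$, with default value $\theta=(p+q)/2$. The same program on the nodes of one cluster is that cluster's *oracle SDP*. We say that $Y$ *recovers* $V_k$ if every row of $Y$ indexed by $V_k$ has support exactly $V_k$.

Except in Theorem 7, the numbers $0<q<\theta<p<1$ are fixed, and constants may depend on them.

### 2.1 Prior Results for the Semirandom SBM

Ailon, Chen and Xu (2015) recovered large clusters by convex programming when a gap separates the large sizes from the small ones. Mukherjee, Peng and Zhang (2022) removed the gap with a spectral algorithm for the purely random model. The closest result to ours is the following.

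**Theorem 1** (Zurek and Chen, 2023, Theorems 2 and 3; informal). *Take the default $\theta$ and a suitable $\lambda\asymp\sqrt{pn\log n}$. Suppose the adversary adds no edge inside any cluster with $(p-\theta)s_k<\frac32\lambda$. Then with high probability the solution of (1) is block-diagonal. Each block is zero or a positive rank-one matrix, and the blocks with $(p-\theta)s_k\ge\frac32\lambda$ are all-one.*

We know of no earlier result that decides whether the restriction on the adversary is necessary. Further related work is in Appendix B.

## 3 Our Contributions

Put $a=p-\theta$ and $b=1-p$. For $\mu\in(0,1)$ define
$$
\Omega(\mu)=\begin{cases}
\dfrac{\mu(a+b\mu)}{(1-\mu)(a+b)}, & \mu\le \dfrac{a}{2a+b},\\[2ex]
\dfrac{4a\mu^2}{a+b\mu}, & \dfrac{a}{2a+b}\le\mu\le\dfrac12,\\[2ex]
\dfrac{a\mu}{(1-\mu)(a+b\mu)}, & \mu\ge\dfrac12,
\end{cases}
\qquad x_*(\mu)=\frac{\Omega(\mu)}{1+\Omega(\mu)}. \tag{2}
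$$
The critical inter-cluster probability is $q_*=x_*(\theta)$.

**Theorem 2.**

1. *Suppose $q<q_*$, and let $\varepsilon\in(0,1]$. There is a constant $C$ such that, for any cluster sizes, the following holds with probability $1-O(n^{-3})$. For every monotone adversary and every $\lambda\ge C\sqrt n$, every optimal solution of (1) is block-diagonal with blocks of rank at most one. The block of $V_k$ is all-one whenever $(p-\theta)s_k\ge(1+\varepsilon)\lambda$.*

2. *Suppose $q>q_*$. There are cluster sizes with $K=O(\log n)$ and $s_1=\max_k s_k\ge cn$, and a monotone adversary, such that the following holds with probability $1-o(1)$. For no $\lambda\ge0$ does any optimal solution of (1) recover $V_1$.*

For the default $\theta$, the condition $q<q_*$ reads
$$
(1-q)(p^2-q^2)\ >\ pq\,(2-p-q)\cdot\begin{cases}2-p-q,& p+q\ge1,\\ 1/(p+q),& p+q\le 1.\end{cases} \tag{3}
$$
Under symmetric noise, $p=1-q$, this is $q<1/3$. For $q=1/2$ the critical value of $p$ is about $0.801$.

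**Remark 3.** Part 1 removes the restriction on the adversary in Theorem 1, and it allows $\lambda$ smaller by a factor $\sqrt{\log n}$. Part 2 applies even if $\lambda$ is chosen after seeing the graph. In the graph of part 2, all inter-cluster edges touch a single node. The clusters are therefore easy to find by other means, and our lower bounds concern the relaxation rather than all algorithms. We do not settle the boundary case $q=q_*$.

### 3.1 Tuning the Density Parameter

Raising $\theta$ makes different clusters repel more strongly. It also weakens the attraction within clusters, which gives the added edges more influence. The best trade-off has a simple form.

**Corollary 4.** *If $\frac{p(1-q)}{q(1-p)}<4$, then part 2 of Theorem 2 applies for every $\theta\in(q,p)$. If this odds ratio exceeds $4$ and $p\ge2/3$, then part 1 applies for $\theta=p/(2-p)$. In particular, no choice of $\theta$ improves the threshold $1/3$ for symmetric noise.*

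### 3.2 Rounding the Solution

When the solution is not block-diagonal, one may still threshold its entries at $1/2$. We determine the cluster size at which this starts to work.

**Theorem 5.**

1. *For any cluster sizes, the following holds with probability $1-O(n^{-3})$. For every monotone adversary, every $\lambda\ge\sqrt n$ and every optimal $Y$,*
$$|Y_{ij}-Y^*_{ij}|\le C\big(\sqrt{n\lambda}/s_k\big)^{1/2}\qquad\text{for all }k,\ i\in V_k,\ j\in[n].$$

2. *Suppose $q>q_*$ and $\sqrt n\le\lambda\le s\le an/2$. There are cluster sizes with $s_1=s$, a node $i\in V_1$ and a monotone adversary such that, with probability $1-O(n^{-3})$, every optimal $Y$ satisfies*
$$Y_{ij}\le C\big(s/\sqrt{n\lambda}\big)^{1/2}\qquad\text{for all }j\in V_1\setminus\{i\}.$$

Thus, over the range $\lambda\ge\sqrt n$, the smallest cluster size for which thresholding is guaranteed to succeed jumps from $\Theta(n^{1/2})$ to $\Theta(n^{3/4})$ as $q$ crosses $q_*$. Adding triangle inequalities to (1) does not remove this failure (Remark 13).

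### 3.3 Mid-Size Clusters

Theorem 1 also says that a nonzero block covers its whole cluster. This property has a threshold of its own, given by the same function.

**Theorem 6.** *Suppose $q<q_*$. If $1-p<x_*(1-\theta)$, then every nonzero block in part 1 of Theorem 2 is entrywise positive.*

*If $1-p>x_*(1-\theta)$ and $\sqrt n\le\lambda\le an$, then there are cluster sizes and a monotone adversary such that, with probability $1-O(n^{-3})$, every optimal solution has a nonzero block with a zero row.*

For symmetric noise and $\theta=1/2$ the two thresholds coincide. In general they differ. For example, $(p,q)=(0.3,0.01)$ with the default $\theta$ lies between them.

### 3.4 Sparse Graphs

For small $p$, condition (3) requires $q\lesssim p^2$. This suggests that the restriction in Theorem 1 is always needed when $p\asymp q\to0$. It is, even with two clusters.

**Theorem 7.** *Let $q<\theta<p$ depend on $n$, with $p=o(1)$ and $p=O(q)$, and let $\log n\le\lambda\le pn$. There are two cluster sizes with $s_1\ge n/2$, and a monotone adversary, such that with probability $1-o(1)$ no optimal solution of (1) recovers $V_1$.*

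**Notation.** $X^{(kl)}$ is the $V_k\times V_l$ block of a matrix $X$, and $X_B$ is its principal submatrix on $B$. The norm $\|\cdot\|$ is Euclidean for vectors and the operator norm for matrices, while $\|\cdot\|_1$ is entrywise. For a vector $y$ we write $y(N)=\sum_{j\in N}y_j$ and $P_y=I-yy^\top/\|y\|^2$. The positive constants $c,C$ may change from line to line.

## 4 Proof Outline of Main Theorem

**What added edges can do.** Consider a cluster $B$ of size comparable to $\lambda$. Up to noise, the adversary can turn $M_B$ into any symmetric matrix with entries in $[a,a+b]$. We show that the oracle solution is still zero or of the form $yy^\top$. Near the size at which the block becomes nonzero, $y$ is close to the Perron vector of this matrix, and it need not be flat.

**When this matters.** Let $i\notin B$ have neighborhood $N$ in $B$, so that $|N|\approx q|B|$. The block attracts $i$ with strength $\sum_jM_{ij}y_j=y(N)-\theta y(B)$. If this is positive, then rotating the Gram vector of $i$ towards the block gains to first order and loses only to second order. This is so however large the cluster of $i$ is. The question is therefore whether a $q$-fraction of the nodes can carry a $\theta$-fraction of the mass of $y$.

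For example, take $(p,q,\theta)=(\frac23,\frac13,\frac12)$ and make $N$ a clique. The Perron vector is then twice as large on $N$ as elsewhere, so $N$ carries exactly half the mass.

**The extremal problem.** We reweight the nodes by $y$. Under this measure, the eigenvector equation says that $1/y_j$ is a convex decreasing function of the added degree of $j$. Jensen's inequality on $N$ and a chord bound off $N$ then identify the best attack: make $N$ a clique and join it completely to a suitable part of $B\setminus N$. The smallest fraction of nodes that can carry mass $\mu$ turns out to be $x_*(\mu)$.

**The dual certificate.** Zurek and Chen control the correlation between $y$ and the noise by a leave-one-out argument. Here the adversary creates such correlation on purpose, so the extremal bound takes the place of that argument. If $q<q_*$, it shows that every block repels every outside node. We then join the oracle certificates using rank-one off-diagonal dual blocks.

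**Defeating every $\lambda$.** One attacked cluster handles a constant-factor range of $\lambda$. A geometric sequence of cluster sizes handles all of them.

## A Additional Notation

Throughout, $n$ is sufficiently large. Let $W=A'-\mathbb EA'$ and $\gamma=\theta-q$. We write $X^{\rm off}$ for $X$ with its diagonal blocks set to zero. A feasible $Y$ is the Gram matrix of vectors $v_1,\dots,v_n$ of norm at most one with nonnegative inner products, and every such Gram matrix is feasible.

A symmetric $t\times t$ matrix whose entries on and above the diagonal are independent, centered and bounded by one has norm at most $C_0\sqrt t$ with probability at least $1-4e^{-t}$. Here $C_0$ is absolute (Vershynin, 2018, Corollary 4.4.8). Together with Hoeffding's inequality, this shows that the following event $\mathcal E$ has probability $1-O(n^{-3})$:

- $\|W_X\|\le C_0\sqrt{|X|}$ for $X=[n]$, and for every union $X$ of one or two clusters of size at least $\sqrt n$.
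- $\big|\sum_{j\in V_k}W_{ij}\big|\le s_k^{2/3}$ for all $i\in[n]$ and all $k$ with $s_k\ge\sqrt n$.

A cluster $B$ of size $t$ is *regular* if $\|W_B\|\le C_0\sqrt t$. If $E=A_B-A'_B$ is the matrix of added edges, then
$$M_B=aJ+W_B+E,\qquad 0\le E\le J-A'_B=bJ-W_B\quad\text{entrywise}. \tag{4}$$

## B Additional Discussion of Results and Related Work

### B.1 The Threshold Function

For $\mu\in(0,1)$ and $d\in[0,1]$, set
$$(\mu_1,\mu_2,\mu_3)=\big(\mu,\ d(1-\mu),\ (1-d)(1-\mu)\big),\qquad (z_1,z_2,z_3)=\big(a+b(\mu_1+\mu_2),\ a+b\mu,\ a\big), \tag{5}$$
and define
$$\Omega(\mu,d)=\frac{\mu_1/z_1}{\mu_2/z_2+\mu_3/z_3}.$$

**Lemma 8.** *We have $\Omega(\mu)=\min_{d\in[0,1]}\Omega(\mu,d)$. The function $\Omega(\mu)$ is continuous and tends to infinity as $\mu\to1$.*

*Proof.* With $w=bd/z_2\in[0,b/z_2]$,
$$\Omega(\mu,d)=\frac{a\mu}{(1-\mu)z_2}\cdot\frac1{(1+(1-\mu)w)(1-\mu w)}.$$
The concave quadratic in the denominator peaks at $w_*=\frac{1-2\mu}{2\mu(1-\mu)}$, where its value is $\frac1{4\mu(1-\mu)}$. We have $w_*\le0$ exactly when $\mu\ge\frac12$, and $w_*\ge b/z_2$ exactly when $\mu\le\frac a{2a+b}$. Evaluating at $b/z_2$, $w_*$ and $0$ gives the three cases of (2). The other claims follow from (2). ∎

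At $\mu=\theta$ we have $a+b\theta=p(1-\theta)$. For the default $\theta$, the inequalities $a\le\theta$ and $1-2\theta\le b$ give $\theta\ge a/(2a+b)$. Substituting into the last two cases of (2) yields (3).

*Proof of Corollary 4.* Since $p(1-\theta)=a+b\theta\ge2\sqrt{ab\theta}$,
$$\Omega(\theta)\le\Omega(\theta,0)=\frac{a\theta}{p(1-\theta)^2}\le\frac p{4(1-p)}.$$
This proves the first claim. Now let $p\ge2/3$ and $\theta=p/(2-p)$. Then $\theta\ge1/2$ and $a=b\theta$, so both inequalities are equalities. This $\theta$ is less than $p$. It exceeds $q$ because $\frac q{1-q}<\frac p{4(1-p)}<\frac\theta{1-\theta}$. ∎

### B.2 Additional Related Work

Monotone robustness of SDPs that recover all clusters is proved by Feige and Kilian (2001), Perry and Wein (2015) and Agarwal et al. (2015). Fei and Chen (2019) prove it for error rates. Moitra, Perry and Wein (2016) show that monotone changes shift the information-theoretic threshold for weak recovery at bounded degree. Bhaskara et al. (2024) study which spectral methods tolerate such changes.

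We borrow several ideas. From Zurek and Chen come the decomposition into oracle SDPs, the rank-one perturbation argument for the dual slack, and the need to treat clusters just below the threshold like those just above it. Rank-one off-diagonal dual blocks appear in Perry and Wein (2015). Bounds like (12) below are standard (Mathieu and Schudy, 2010; Guédon and Vershynin, 2016).

Classical estimates for Perron vectors, such as that of Minc (1970), bound the ratio of the largest entry to the smallest. Our threshold instead requires the sharp bound on the mass of a set, which is Lemma 10.

## C Proof of Main Theorem

### C.1 Oracle SDP Solutions

Let $B$ be a regular cluster whose size $t$ exceeds a large constant, and let $\lambda\ge at/2$. Define
$$\rho=\max\{v^\top M_Bv:\ v\ge0,\ \|v\|=1\},\qquad \ell=\min(\lambda,\rho).$$
The constant vector gives $\rho\ge at-C_0\sqrt t$, so $\ell\ge at/2$.

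Let $y$ maximize $y^\top(M_B-\ell I)y$ over $[0,1]^B$. We may take $\max_jy_j=1$. If the maximum is positive, this follows from homogeneity. If it is zero, then $\ell=\rho$ and we rescale a maximizer in the definition of $\rho$.

Put $r=(M_B-\ell I)y$. By first-order optimality, $r_j>0$ implies $y_j=1$, and $r_j<0$ implies $y_j=0$. Equivalently,
$$y_j=\operatorname{clip}\big((M_By)_j/\ell\big), \tag{6}$$
where clip is the projection onto $[0,1]$.

Write $m=y(B)$, $\nu=y/m$ and $\xi=W_B\nu$. At a coordinate with $y_j=1$ we have $\ell\le(M_By)_j\le m$. Hence
$$at/2\le\ell\le m\le t,\qquad \|\nu\|\le m^{-1/2},\qquad\|\xi\|\le C. \tag{7}$$

**Lemma 9.** *There are a vector $u\ge0$ supported on $\{j:y_j=1\}$ and a symmetric matrix $L\ge0$ such that*
$$M_B-\lambda I=\operatorname{diag}(u)-L-S,\qquad S\succeq ctP_y. \tag{8}$$
*The oracle SDP has value $u(B)$. This value is attained at $yy^\top$ if $\ell=\lambda$, and at $0$ otherwise.*

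*Proof.* Write $r=r^+-r^-$ in positive and negative parts. Set
$$u=r^+,\qquad L=\frac{r^-\mathbf 1^\top+\mathbf 1(r^-)^\top}{m},\qquad S_0=\ell I+\operatorname{diag}(u)-M_B-L .$$
We have $\operatorname{diag}(u)y=r^+$ and $Ly=r^-$, so $S_0y=0$. If $r_j<0$, then $r_j=(M_By)_j\ge m\xi_j$ by (4). Thus $\|r^-\|\le m\|\xi\|$ and $\|L\|\le C\sqrt t$.

Let $G=\{j:\xi_j\ge-a/2\}$. By (7), $|B\setminus G|\le C$. For $j\in G$,
$$(M_By)_j\ge am/2+(Ey)_j>0 .$$
So $y_j>0$ and $(\ell+u_j)y_j=(M_By)_j$. It follows that $\ell+u_j\ge am/2+(Ey)_j/y_j$.

Let $E'$ agree with $E$ on $G\times G$ and vanish elsewhere. The inequality $2v_jv_l\le v_j^2y_l/y_j+v_l^2y_j/y_l$ gives
$$v^\top E'v\le\sum_{j\in G}v_j^2\,(Ey)_j/y_j\qquad\text{for all }v .$$
Therefore
$$\ell I+\operatorname{diag}(u)-E'\succeq\min(\ell,am/2)\,I\succeq(a^2t/4)\,I.$$
The matrix $E-E'$ has $O(t)$ nonzero entries, so $\|E-E'\|\le C\sqrt t$. By (4), $S_0+aJ\succeq(a^2t/8)I$ for large $t$.

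Since $J$ has rank one, all but one eigenvalue of $S_0$ are at least $a^2t/8$. The remaining eigenvalue is zero, with eigenvector $y$. So $S=S_0+(\lambda-\ell)I$ satisfies (8).

By (8), every feasible point has value at most $u(B)$, and $u(B)=y^\top r=y^\top(M_B-\ell I)y$. If $\ell=\lambda$, this is the value of $yy^\top$. Otherwise $\ell=\rho$ and it is zero. ∎

### C.2 The Extremal Bound

**Lemma 10.** *Fix $\mu_0\in(0,1)$ and $x<x_*(\mu_0)$. If $t$ is large enough, then for any added edges, every $N\subseteq B$ with $|N|\le xt$ has $\nu(N)<\mu_0$.*

*Proof.* Suppose $\nu(N)\ge\mu_0$. After removing nodes from $N$, we may assume $\mu:=\nu(N)\in[\mu_0,\mu_0+1/m]$.

*Step 1: change of measure.* Put $e=E\nu$, and for $w\ge0$ define
$$f(w)=\max\Big\{1,\ \frac{\ell}{m(a+w)}\Big\}.$$
This function is convex and nonincreasing. By (7) it is $a^{-2}$-Lipschitz, with values in $[1,1/a]$.

By (4) and (6), $y_j=\operatorname{clip}\big(\frac m\ell(a+e_j+\xi_j)\big)$. Also $1/f(e_j)=\operatorname{clip}\big(\frac m\ell(a+e_j)\big)$. Hence $|1-y_jf(e_j)|\le C|\xi_j|$. Summing over any $X\subseteq B$ and using $\|\xi\|_1\le C\sqrt t$ gives
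$$\frac{|X|}m=\sum_{j\in X}\nu_jf(e_j)+O(t^{-1/2}). \tag{9}$$

*Step 2: the edges into $N$.* Let $g_j=\sum_{l\in N}E_{jl}\nu_l$ and $\bar g_j=\min(g_j,b\mu)$. Let $\zeta_j=\sum_{l\in N}W_{jl}\nu_l$, so that $\|\zeta\|\le C$. By (4), $g_j\le b\mu+|\zeta_j|$. Hence
$$\sum_{j\in B}\nu_j(g_j-\bar g_j)\le\|\nu\|\,\|\zeta\|=O(t^{-1/2}).$$
Define $d\in[0,1]$ by $\sum_{j\notin N}\nu_j\bar g_j=d(1-\mu)\,b\mu$, and use the notation (5).

*Step 3: outside $N$.* We have $e_j\ge\bar g_j$ and $\bar g_j\in[0,b\mu]$. Bounding $f$ by its chord over this interval gives
$$\sum_{j\notin N}\nu_jf(e_j)\le\sum_{j\notin N}\nu_jf(\bar g_j)\le\mu_2f(b\mu)+\mu_3f(0).$$
Let $w_1=b(\mu_1+\mu_2)$, so that $w_1\ge b\mu$ and $a+w_1=z_1$. The function $(a+w)f(w)=\max(a+w,\ell/m)$ is nondecreasing. So the right side is at most
$$z_1f(w_1)\,(\mu_2/z_2+\mu_3/z_3).$$

*Step 4: inside $N$.* By the symmetry of $E$ and Step 2,
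$$\sum_{j\in N}\nu_je_j=\sum_{j\in B}\nu_jg_j\le\mu\cdot b\mu+\mu_2\cdot b\mu+O(t^{-1/2})=\mu w_1+O(t^{-1/2}).$$
Jensen's inequality gives $\sum_{j\in N}\nu_jf(e_j)\ge\mu f(w_1)-O(t^{-1/2})$.

Apply (9) to $N$ and to $B\setminus N$, and use Steps 3 and 4. We obtain
$$\frac{|N|}{t-|N|}\ge\Omega(\mu,d)-O(t^{-1/2})\ge\Omega(\mu_0)-o(1).$$
For large $t$ this contradicts $x<x_*(\mu_0)$. ∎

### C.3 Recovery SDP Solution

*Proof of Theorem 2, part 1.* Assume $\mathcal E$. The rest of the argument is deterministic.

It suffices to treat adversaries that only add edges. Deleting inter-cluster edges cannot increase $F$ at a feasible point, and it leaves $F$ unchanged at block-diagonal points. So if all optimal solutions are block-diagonal before the deletions, the optimal set is the same afterwards.

**Diagonal blocks.** Call $V_k$ *active* if $s_k\ge\lambda/2$. For $\lambda\ge2\sqrt n$, the event $\mathcal E$ covers every active cluster. We decompose each block as $M^{(kk)}-\lambda I=\operatorname{diag}(u^k)-L^k-S^k$.

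- If $V_k$ is inactive, take $u^k=0$ and $L^k=0$. Then $S^k\succeq(\lambda-s_k)I\succeq\frac\lambda2I$, and the oracle value is $0$.
- If $as_k\ge(1+\varepsilon)\lambda$, take $y^k=\mathbf 1$, $L^k=0$ and $u^k=(M^{(kk)}-\lambda I)\mathbf 1$. On $\mathcal E$ all entries of $u^k$ are positive. Moreover,
$$S^k=a(s_kI-J)+\big(\operatorname{diag}(E\mathbf 1)-E\big)+\big(\operatorname{diag}(W^{(kk)}\mathbf 1)-W^{(kk)}\big).$$
All three terms annihilate $\mathbf 1$. The second is positive semidefinite and the third has norm $o(s_k)$. So $S^k\succeq cs_kP_{\mathbf 1}$, and $J$ attains the oracle value.
- For the other active clusters, $\lambda\ge as_k/2$, and we use Lemma 9.

In each case the oracle value is $u^k(V_k)$. Let $P$ be the orthogonal projection onto the orthogonal complement of the zero-padded vectors $y^k$ of the active clusters. Let $D$ be the diagonal matrix equal to $\max(s_k,\lambda)$ on $V_k$. Then
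$$\operatorname{diag}(S^1,\dots,S^K)\succeq cPDP. \tag{10}$$

**Every active block repels every outside node.** By continuity of $x_*$, there is $\delta\in(0,\gamma/2]$ with $q<x_*(\theta-\delta)$. For active $l$ let $\nu^l=y^l/y^l(V_l)$, and for $k\ne l$ let
$$\alpha^{kl}=-M^{(kl)}\nu^l.$$
The entry of $\alpha^{kl}$ at a node $i$ is $\theta-\nu^l(N)$, where $N$ is the neighborhood of $i$ in $V_l$. On $\mathcal E$ we have $|N|\le(q+o(1))s_l$. Hence $\alpha^{kl}\ge\delta$ entrywise. This is immediate if $y^l=\mathbf 1$, and it follows from Lemma 10 otherwise.

If $k$ is also active, put $\beta_{kl}=\langle\nu^k,\alpha^{kl}\rangle$. Then $\beta_{kl}=\beta_{lk}\ge\delta$.

**Off-diagonal blocks.** Define a symmetric matrix $\Gamma$ with zero diagonal blocks by
$$\Gamma^{(kl)}=\begin{cases}\alpha^{kl}(\alpha^{lk})^\top/\beta_{kl},&k,l\text{ both active},\\ \alpha^{kl}\mathbf 1^\top,&\text{only }l\text{ active},\\ \gamma J,&\text{neither active}.\end{cases}$$
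All entries of these blocks are positive.

Let $T$ be block-diagonal, with $T^k=I-\nu^k\mathbf 1^\top$ for active $k$ and $T^k=I$ otherwise. For active $k$ we have $T^k\nu^k=0$, $\mathbf 1^\top T^k=0$ and $\|\nu^k\|\le C/\sqrt{s_k}$. In particular $\|T\|\le C$. Using $M^{(kl)}=W^{(kl)}-\gamma J$ and expanding each block gives
$$X:=M^{\rm off}+\Gamma=T^\top W^{\rm off}T+R.$$
Here
$$R^{(kl)}=\frac{(\alpha^{kl}-\beta_{kl}\mathbf 1)(\alpha^{lk}-\beta_{kl}\mathbf 1)^\top}{\beta_{kl}}$$
for distinct active $k,l$, and all other blocks of $R$ are zero. Both terms annihilate every active $y^l$, so $X=PXP$.

Since $\alpha^{kl}-\beta_{kl}\mathbf 1=-(T^k)^\top W^{(kl)}\nu^l$, the event $\mathcal E$ gives
$$\frac{\|R^{(kl)}\|}{\sqrt{s_ks_l}}\le C\,\frac{s_k+s_l}{s_ks_l}\le\frac{C}{\lambda}.$$
There are at most $2n/\lambda$ active clusters, and $\|W^{\rm off}\|\le2\|W\|$. Hence
$$\|D^{-1/2}XD^{-1/2}\|\le C\big(\sqrt n/\lambda+n/\lambda^2\big).$$
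If $\lambda/\sqrt n$ exceeds a large constant, then (10) gives
$$S:=\operatorname{diag}(S^1,\dots,S^K)-X\succeq cPDP.$$

**Conclusion.** Let $u$ be the concatenation of the $u^k$, and let $L=\operatorname{diag}(L^1,\dots,L^K)+\Gamma$. Every feasible $Y$ satisfies
$$F(Y)=\sum_iu_iY_{ii}-\langle L,Y\rangle-\langle S,Y\rangle\le\sum_iu_i.$$
The direct sum of the oracle solutions attains this bound. So every optimal $Y$ has $\langle\Gamma,Y\rangle=0$ and $PY=0$, and has $Y_{ii}=1$ wherever $u_i>0$.

The first condition makes $Y$ block-diagonal. The second makes each active block a multiple of $y^k(y^k)^\top$, and each inactive block zero. The third makes the block all-one when $as_k\ge(1+\varepsilon)\lambda$. ∎

### C.4 The Adversary

The next lemma shows that Lemma 10 is sharp.

**Lemma 11.** *Fix $\mu_0\in(0,1)$ and $x\in(x_*(\mu_0),1)$. There are constants $\eta,\eta'>0$ and $\rho_*<1-\theta$, with $(1-2\eta)\rho_*>a$, for which the following holds.*

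*Let $B$ be a regular cluster of large size $t$, and let $N\subseteq B$ satisfy $\big||N|/t-x\big|\le\eta'$. One can add edges inside $B$ so that for every*
$$\lambda\in I(t):=\big[(1-2\eta)\rho_*t,\ (1-\eta)\rho_*t\big]$$
*the oracle SDP has the unique solution $yy^\top$, with $\nu(N)\ge\mu_0+\eta$ and at least $ct$ entries of $y$ equal to one. The added edges can be chosen to avoid any one prescribed node.*

*Proof.* By Lemma 8 there are $\mu>\mu_0$ and $d$ with $\Omega(\mu,d)=x/(1-x)$. In the notation (5), put
$$\rho_*=\Big(\sum_{r=1}^3\mu_r/z_r\Big)^{-1},\qquad\pi_r=\rho_*\mu_r/z_r.$$
Then $\pi$ is a probability vector with $\pi_1=x$. As a harmonic mean of the $z_r$, the number $\rho_*$ lies strictly between $a$ and $a+b=1-\theta$.

Let $\kappa_{11}=\kappa_{12}=\kappa_{21}=a+b$, and let $\kappa_{rr'}=a$ for all other pairs. Then
$$\sum_{r'}\kappa_{rr'}\pi_{r'}z_{r'}=\rho_*\sum_{r'}\kappa_{rr'}\mu_{r'}=\rho_*z_r.$$
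Apply the Perron–Frobenius theorem to the indices with $\pi_r>0$. It shows that $\rho_*$ is the largest eigenvalue of the matrix $(\kappa_{rr'}\sqrt{\pi_r\pi_{r'}})$, and that it is simple.

In this proof, $o(1)$ refers to the limit $\eta'\to0$, $t\to\infty$. Partition $B$ into $B_1=N$, $B_2$ and $B_3$ with $|B_r|/t=\pi_r+o(1)$. Add all edges between $B_1$ and $B_1\cup B_2$, except those at the prescribed node.

Now $M_B$ is within $O(\sqrt t)$ in norm of the matrix equal to $\kappa_{rr'}$ on $B_r\times B_{r'}$. Let $z\in[a,1]^B$ equal $z_r$ on $B_r$. By continuity of eigenvalues, there is $c_1>0$, independent of $\eta$, such that
$$\frac{\lambda_1(M_B)}t=\rho_*+o(1),\quad \frac{\lambda_2(M_B)}t\le\rho_*-c_1,\quad\frac{z^\top M_Bz}{t\|z\|^2}=\rho_*+o(1),\quad\frac{z(N)}{z(B)}=\mu+o(1).$$
Fix a small $\eta$ with $(1-2\eta)\rho_*>a$. Then take $\eta'$ small and $t$ large, so that these error terms are at most $\eta\rho_*/2$.

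Let $\lambda\in I(t)$. Then $\lambda\ge at$, so Lemma 9 applies. Also $z^\top(M_B-\lambda I)z\ge ct^2$. Hence $\ell=\lambda$ and $u(B)\ge ct^2$. Since each $u_j\le t$, at least $ct$ entries of $y$ equal one. By (8), every optimal solution is a multiple of $yy^\top$. The optimal value is positive, so the multiple is one.

The Rayleigh quotients of both $y$ and $z$ are within $3\eta t$ of $\lambda_1(M_B)$. So both normalized vectors are within $O(\sqrt\eta)$ of the top eigenvector, up to sign. Both are nonnegative, so the signs agree. Since $z(B)/\|z\|\ge a\sqrt t$, it follows that $\nu(N)=\mu+O(\sqrt\eta)$. This is at least $\mu_0+\eta$ when $\eta$ is small. ∎

**Lemma 12.** *Let $i\in V_1$, and let $B\ne V_1$ be a cluster such that every edge of $A$ leaving $B$ ends at $i$. If an optimal $Y$ recovers $V_1$, then $Y_B$ solves the oracle SDP of $B$, and*
$$\sum_{j\in B}M_{ij}(Y_B\chi)_j\le0\qquad\text{for every vector }\chi\ge0. \tag{11}$$

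*Proof.* Row $i$ of $Y$ vanishes on $B$. Every other entry of $M$ between $B$ and its complement is $-\theta$. Setting the entries of $Y$ between $B$ and its complement to zero preserves feasibility, so they are already zero. Hence $Y_B$ is optimal for its oracle SDP.

Let $h=\sum_{j\in B}\chi_jv_j$, and assume $h\neq0$, since otherwise (11) is trivial. This vector is orthogonal to every $v_l$ with $l\notin B$. Also $v_i\ne0$, because $Y$ recovers $V_1$. For small $\epsilon>0$, replace $v_i$ by
$$\sqrt{1-\epsilon^2}\,v_i+\epsilon\|v_i\|\,h/\|h\|.$$
The new Gram matrix is feasible. The objective changes by $2\epsilon\|v_i\|/\|h\|$ times the left side of (11), plus $O(\epsilon^2)$. Letting $\epsilon\to0$ proves (11). ∎

*Proof of Theorem 2, part 2.* Use Lemma 11 with $\mu_0=\theta$ and $x=q$. Let $s_1=\lfloor cn\rfloor$ and $t_0=\lfloor\log n/(2\log(1/q))\rfloor$. Besides $V_1$, create a cluster $B_0$ of size $t_0$, and clusters $B_1,B_2,\dots$ of sizes
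$$t_1=t_0,\qquad t_{r+1}=\min\{\lfloor(1+\eta)t_r\rfloor,\ s_1\},$$
stopping at size $s_1$. There are $O(\log n)$ of these, with total size $O(s_1)$, so they fit when $c$ is small. Split the remaining nodes into $O(1)$ clusters of size at most $s_1$.

With probability at least $1-\exp(-s_1/\sqrt n)$, some node of $V_1$ is adjacent to all of $B_0$. Let $i$ be the first such node, and let $N_r$ be its neighborhood in $B_r$. The choice of $i$ is independent of the edges to $B_r$ for $r\ge1$. So, except with probability $\sum_rCe^{-ct_r}=o(1)$, the clusters $V_1,B_1,B_2,\dots$ are regular and $\big||N_r|/t_r-q\big|\le\eta'$ for all $r\ge1$.

The adversary makes three changes. It sets $A_{B_0}=J$. It applies Lemma 11 to each pair $(B_r,N_r)$ with $r\ge1$. It deletes every inter-cluster edge not incident to $i$.

Suppose that for some $\lambda\ge0$ an optimal $Y$ recovers $V_1$. There are three cases.

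- **$\lambda<(1-\theta)t_0$.** Every feasible block $Z$ on $B_0$ has $\operatorname{Tr}Z\ge\mathbf 1^\top Z\mathbf 1/t_0$. Its value is therefore at most $(1-\theta-\lambda/t_0)\mathbf 1^\top Z\mathbf 1$, with equality at $J$. So $J$ is the unique oracle solution, and it violates (11) with $\chi=\mathbf 1$.

- **$(1-\theta)t_0\le\lambda\le(1-\eta)\rho_*s_1$.** Consecutive intervals $I(t_r)$ overlap, because $(1-2\eta)(1+\eta)\le1-\eta$. Since also $\rho_*<1-\theta$, we have $\lambda\in I(t_r)$ for some $r$. For $B_r$ and $\chi=\mathbf 1$, the left side of (11) is $y(B_r)^2(\nu(N_r)-\theta)>0$.

- **$\lambda>(1-\eta)\rho_*s_1$.** Then $\lambda>as_1+C_0\sqrt{s_1}\ge\lambda_1(M^{(11)})$. Replacing the block of $V_1$ by zero strictly increases $F$.

Each case gives a contradiction. ∎

## D Proofs for Rounding the Solution

*Proof of Theorem 5, part 1.* Assume $\mathcal E$, and put $\tau=\sqrt{n\lambda}$. The claim is trivial for clusters smaller than $\tau$. So we may assume $\lambda\le\tau\le n$.

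We first bound the total error. Monotonicity gives $\langle A-A',Y^*-Y\rangle\ge0$. Therefore
$$0\ge F(Y^*)-F(Y)\ge\min(a,\gamma)\,\|Y-Y^*\|_1-2n\|W\|-\lambda n,$$
and so
$$\|Y-Y^*\|_1\le C\tau^2. \tag{12}$$

Now fix a node $i\in V_k$. Let $\mathcal K=\{l:s_l\ge\sqrt n\}$. For $l\in\mathcal K$, let $\bar v_l$ be the mean of the Gram vectors of $V_l$, and let $m_l=\sum_{j\in V_l}M_{ij}$. On $\mathcal E$ we have $m_l\le-\gamma s_l/2$ for $l\ne k$. If $k\in\mathcal K$, we also have $m_k\ge as_k/2$.

Define $\omega_j=M_{ij}-m_l/s_l$ for $j\in V_l$ with $l\in\mathcal K$, and $\omega_j=M_{ij}$ for all other $j$. Then $|\omega_j|\le1$, and
$$\omega^\top Y^*\omega\le\sum_{l\notin\mathcal K}s_l^2\le n^{3/2}\le\tau^2.$$
By (12), $\|\sum_j\omega_jv_j\|^2=\omega^\top Y\omega\le C\tau^2$. That is,
$$\Big\|\sum_jM_{ij}v_j-\sum_{l\in\mathcal K}m_l\bar v_l\Big\|\le C\tau .$$

Replace $v_i$ by $v'=\bar v_k$ if $s_k\ge\tau$, and by $v'=0$ otherwise. This preserves feasibility. It changes $F$ by $2\langle v'-v_i,\sum_jM_{ij}v_j\rangle+O(\lambda)$. Optimality therefore gives
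$$\sum_{l\in\mathcal K}m_l\langle v'-v_i,\bar v_l\rangle\le C\tau. \tag{13}$$

Suppose $s_k\ge\tau$. By (12),
$$m_k(1-\|\bar v_k\|^2)+\sum_{l\in\mathcal K\setminus\{k\}}|m_l|\langle\bar v_k,\bar v_l\rangle\le\frac{\|Y-Y^*\|_1}{s_k}\le C\tau.$$
Adding this to (13) gives
$$m_k\big(1-\langle v_i,\bar v_k\rangle\big)+\sum_{l\in\mathcal K\setminus\{k\}}|m_l|\langle v_i,\bar v_l\rangle\le C\tau.$$
If instead $s_k<\tau$, the term $l=k$ in (13), if present, is at most $\tau$ in absolute value. So the same bound holds for the sum over $l\ne k$.

All these terms are nonnegative. Hence, for every node $i$ and every cluster with $s_l\ge\tau$, the number $\langle v_i,\bar v_l\rangle$ is within $C\tau/s_l$ of the indicator of $i\in V_l$. For $i\in V_l$ this gives $\|v_i-\bar v_l\|^2\le C\tau/s_l$. Then, for any $j$,
$$|Y_{ij}-Y_{ij}^*|\le\|v_i-\bar v_l\|+|\langle\bar v_l,v_j\rangle-Y^*_{ij}|\le C\sqrt{\tau/s_l}.\qquad∎$$

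*Proof of Theorem 5, part 2.* Use Lemma 11 with $\mu_0=\theta$ and $x=q$, and choose an integer $t$ with $\lambda\in I(t)$. Then $\lambda\le t\le\lambda/a\le n/2$. Besides $V_1$, create $\lfloor(n-s)/t\rfloor$ clusters $B_k$ of size $t$. Leave the other nodes as singletons.

Fix $i\in V_1$ and assume $\mathcal E$. The adversary applies Lemma 11 to each $B_k$ and the neighborhood of $i$ in it. It deletes all inter-cluster edges except those between $i$ and the $B_k$.

Let $y^k(y^k)^\top$ be the oracle solution on $B_k$, and put
$$\sigma_k=\sum_{j\in B_k}M_{ij}y^k_j\in[\eta\lambda,\,t],\qquad H=\Big(\sum_k\sigma_k^2\Big)^{1/2}\ge c\sqrt{n\lambda}.$$
Let $F^*$ be the sum of the oracle values of $V_1\setminus\{i\}$, the $B_k$ and the singletons.

**A comparison point.** Realize these oracle solutions in mutually orthogonal subspaces, with $v_j=y_j^ke_k$ on $B_k$ for unit vectors $e_k$. Set $v_i=\sum_k\sigma_ke_k/H$. This point is feasible, so every optimal $Y$ satisfies
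$$F(Y)\ge F^*+2H-\lambda-1. \tag{14}$$

**An upper bound.** Now let $v_1,\dots,v_n$ be the Gram vectors of an optimal $Y$. Let $F^*-\Delta$ be the contribution to $F(Y)$ of the entries outside row and column $i$. Let $\Sigma$ be the sum of the inter-cluster entries among them. By (8), and because of the deletions,
$$\Delta\ge c\lambda\sum_k\langle P_{y^k},Y_{B_k}\rangle+\theta\Sigma. \tag{15}$$

Let $\chi^k$ be the uniform probability vector on $\{j:y_j^k=1\}$. This set has at least $ct$ nodes, so the entries of $\sigma_k\chi^k$ are at most $C$. On $B_k$, write
$$M_{ij}=\sigma_k\chi_j^k+\omega_j.$$
Then $|\omega_j|\le C$, and $\omega$ is orthogonal to each $y^k$. Put
$$h=\sum_k\sum_{j\in B_k}\sigma_k\chi_j^kv_j,\qquad h'=\sum_k\sum_{j\in B_k}\omega_jv_j.$$
From (15) and $n/\lambda\le s$ we get
$$\|h\|^2\le H^2+C\Sigma\le H^2+C\Delta,\qquad\|h'\|^2\le\|\omega\|^2\sum_k\langle P_{y^k},Y_{B_k}\rangle\le Cs\Delta .$$

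The entries of row and column $i$ inside $V_1$ contribute at most $2s$ to $F(Y)$. Those at singletons contribute at most zero. Thus
$$F(Y)\le F^*-\Delta+2\langle v_i,h\rangle+2\|h'\|+2s\le F^*-\Delta/2+2\langle v_i,h\rangle+Cs.$$

**Comparing the bounds.** With (14), this gives
$$\Delta/2+2\big(H-\langle v_i,h\rangle\big)\le Cs.$$
We have $\langle v_i,h\rangle\le\|h\|\le H+C\Delta/H$, and $H\to\infty$. Hence $\Delta\le Cs$ and $\langle v_i,h\rangle\ge H-Cs$. It follows that $\|v_i-h/H\|^2\le Cs/H$.

For $j\in V_1\setminus\{i\}$ we have $\langle h,v_j\rangle\le C\Sigma\le Cs$. Therefore
$$Y_{ij}\le\sqrt{Cs/H}+Cs/H.$$
Together with $Y_{ij}\le1$, this proves the claim. ∎

**Remark 13.** Part 1 of Theorem 2 and part 2 of Theorem 5 remain true if (1) is strengthened by the inequalities $Y_{jl}+Y_{lr}-Y_{jr}\le1$ for distinct $j,l,r$.

By multilinearity, these inequalities hold on any set of nodes where the off-diagonal entries are $y_jy_l$ with $0\le y\le1$. So the solutions in Theorem 2 remain feasible.

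For Theorem 5 we may assume that $s/H$ is small, since otherwise the bound is vacuous. Then $\sigma_k/H\le1/2$ for all $k$. By Appendix C, the oracle solutions in the comparison point can be taken of rank at most one. That point then has the product form on each $B_k\cup\{i\}$, and all off-diagonal entries in row $i$ are at most $1/2$. So it also remains feasible, and the proof is unchanged.

## E Proofs for Mid-Size Clusters and Sparse Graphs

*Proof of Theorem 6.* Assume $\mathcal E$. Let $B$ be a cluster as in Appendix C.1, let $j\in B$, and let $N=\{l\in B:A_{jl}=0\}$. Then
$$(M_By)_j=m\,\big(1-\theta-\nu(N)\big).$$
By (6), $y_j>0$ exactly when $\nu(N)<1-\theta$.

Suppose $1-p<x_*(1-\theta)$. For every active cluster, $|N|\le(1-p+o(1))|B|$. Lemma 10 then gives $y_j>0$ for every $j$. Every other block in Appendix C.3 is zero or all-one, so the first claim follows.

Suppose $1-p>x_*(1-\theta)$. Use Lemma 11 with $\mu_0=1-\theta$ and $x=1-p$. Take a cluster $B$ whose size $t$ satisfies $\lambda\in I(t)$, and fix $j\in B$. Apply the lemma to the set $N$ of non-neighbors of $j$, adding no edge at $j$. Delete all inter-cluster edges. Every optimal solution is then block-diagonal, and its block on $B$ is $yy^\top\ne0$. Since $\nu(N)>1-\theta$, we have $y_j=0$. ∎

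*Proof of Theorem 7.* Let $B$ have size $t=\lfloor\lambda/(2p)\rfloor\le n/2$, and let $V_1$ be its complement. Fix $i\in V_1$, and let $N$ be its neighborhood in $B$. Since $qt\asymp\lambda\to\infty$, we have $c\lambda\le|N|\le\lambda$ with probability $1-o(1)$.

We use the following bound of Bandeira and van Handel (2016). Consider a symmetric matrix of order at most $n$ with independent centered entries bounded by one, in which each row has total variance at most $v$. With probability $1-o(1)$ its norm is $O(\sqrt v+\sqrt{\log n})$. Hence $\|W_B\|=o(\lambda)$.

The adversary chooses $Q$ with $N\subseteq Q\subseteq B$ and $|Q|=m=\lceil2\lambda\rceil$, and sets $A_Q=J$. It deletes all inter-cluster edges not incident to $i$.

We have $at\le\lambda/2$ and $a\sqrt{mt}=o(\lambda)$. So every feasible $Z$ for the oracle SDP of $B$ satisfies
$$
\begin{aligned}
\langle M_B-\lambda I,Z\rangle&\le\mathbf 1_Q^\top Z\mathbf 1_Q-(1-o(1))\lambda\operatorname{Tr}Z_Q-\tfrac\lambda3\operatorname{Tr}Z_{B\setminus Q}\\
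&\le\big(\tfrac12+o(1)\big)\mathbf 1_Q^\top Z\mathbf 1_Q-\tfrac\lambda3\operatorname{Tr}Z_{B\setminus Q}.
\end{aligned}
$$
The second line uses $\operatorname{Tr}Z_Q\ge\mathbf 1_Q^\top Z\mathbf 1_Q/m$.

The point $\mathbf 1_Q\mathbf 1_Q^\top$ has value $(\frac12-o(1))m^2$. So every oracle solution has $\mathbf 1_Q^\top Z\mathbf 1_Q=(1-o(1))m^2$ and $\operatorname{Tr}Z\le2m$. By the Cauchy–Schwarz inequality, $\mathbf 1^\top Z\mathbf 1_Q\le m\sqrt{t\operatorname{Tr}Z}$. Therefore
$$\sum_{j\in B}M_{ij}(Z\mathbf 1_Q)_j=\mathbf 1_N^\top Z\mathbf 1_Q-\theta\,\mathbf 1^\top Z\mathbf 1_Q\ge|N|m-o(m^2)-pm\sqrt{2tm}.$$
The last term is $O(\sqrt p\,m^2)=o(m^2)$, so the right side is positive. Lemma 12 holds for arbitrary $p$ and $q$, and it shows that no optimal solution recovers $V_1$. ∎
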